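# Quantile GARCH estimation over the whole quantile range, with or without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the quantile GARCH(1,1) model, Zhu, Tan, Zheng and Li (2023) proved weak convergence of a self-weighted quantile regression process, assuming stationary data and a fixed set of quantile levels. This paper removes both restrictions, under regularity conditions on the coefficient functions. We split the sample by sign and apply weighted quantile regression on the logarithmic scale. The estimator has a uniform Bahadur representation with an explicit remainder, and a Gaussian process limit, for stationary, critical and explosive series. Only neighbourhoods of 0, 1/2 and 1 with width of order $m_n/n$ are excluded, where $m_n\to\infty$ arbitrarily slowly. A minimax lower bound shows that neither this range nor the rate can be improved. For stationary series, the asymptotic covariance is strictly smaller than that of every self-weighted estimator. We also characterize strict stationarity and prove geometric mixing.

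## 1 Introduction

The ARCH and GARCH models of Engle (1982) and Bollerslev (1986) are the usual starting point for forecasting value-at-risk. Quantile regression (QR) methods for them include those of Xiao and Koenker (2009) and Zheng et al. (2018). In these models one set of volatility coefficients serves every quantile level. Building on Koenker and Xiao (2006), Zhu et al. (2023) let the coefficients depend on the level. Their quantile GARCH(1,1) model is

$$y_t=\omega(U_t)+\alpha(U_t)\sum_{j\ge1}\beta(U_t)^{j-1}|y_{t-j}|,\tag{1.1}$$

where the $U_t$ are independent and uniform on $(0,1)$, and $\omega(1/2)=\alpha(1/2)=0$.

Their main inferential result, Theorem 3.2, gives a Bahadur representation with an $o_p(1)$ remainder, and a Gaussian limit, for a self-weighted QR estimator of $\theta(\tau)=(\omega(\tau),\alpha(\tau),\beta(\tau))'$. The series must be stationary and ergodic with a fractional moment. The levels range over a fixed set on which the limiting covariance is nondegenerate. The theorem thus gives no distribution theory for levels approaching 0 or 1. The same is true near $1/2$, where $\beta(\tau)$ ceases to be identified.

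The closest results in these directions concern simpler models. Nonstationary GARCH(1,1) models with constant coefficients were studied by Jensen and Rahbek (2004) and Francq and Zakoïan (2012). Wang et al. (2022) estimated their quantiles at a fixed level, with additional conditions in the critical case. For linear QR, Gutenbrunner et al. (1993) allowed levels approaching the endpoints at a restricted polynomial rate. Chernozhukov (2005) proved asymptotic normality along finitely many sequences with $n\tau\to\infty$, for bounded regressors. In (1.1) the criterion is not convex, the regressors are unbounded, and the state is in general infinite dimensional.

This paper makes three contributions.

First, we show that (1.1) has a strictly stationary solution if and only if a Lyapunov exponent $\gamma$ is negative. We also prove that this solution is geometrically mixing, a question left open in Remark 4.1 of Zhu et al. (2023).

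Second, and mainly, we construct an estimator whose limit theory holds for every $\gamma$, including $\gamma=0$. It covers all levels whose distance from $\{0,1/2,1\}$ is of larger order than $1/n$. If that distance is $m/n$, the standardized Bahadur remainder is at most $m^{-1/4}$ times a power of $\log m$, simultaneously in the level. This parallels the weighted approximations of Csörgő et al. (1986) for independent samples. For stationary data, the asymptotic covariance is at most $|2\tau-1|/\max(\tau,1-\tau)$ times that of the self-weighted estimator, whatever its weights.

Third, we prove a lower bound with the same rate and the same threshold.

Section 2 treats the model, Section 3 treats estimation, and Section 4 concludes. Proofs are in the Appendix. Dots denote derivatives, primes denote transposes, and $\rightsquigarrow$ denotes weak convergence. The positive constants $c,C$ may change between occurrences and never depend on $n$ or the level.

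## 2 The quantile GARCH(1,1) model

### 2.1 The model and assumptions

Write $\mathbb T=(0,1/2)\cup(1/2,1)$ and

$$\omega_t=|\omega(U_t)|,\quad \alpha_t=|\alpha(U_t)|,\quad \beta_t=\beta(U_t),\quad S_t(x)=\sum_{j\ge0}x^j|y_{t-j}|.$$

We observe $y_1,\dots,y_n$. The initial values $y_0,y_{-1},\dots$ are unobserved and satisfy $S_0(x)<\infty$ for $0\le x<1$. Let $\mathcal F_t$ be generated by these values and $\{U_j:j\le t\}$, with $\{U_t:t\ge1\}$ independent of $\mathcal F_0$. Both a zero start and a stationary start are allowed.

**Assumption 1.**

(i) On $\mathbb T$, $\omega(\tau)$ and $\alpha(\tau)$ have the sign of $\tau-1/2$, and $\alpha(\tau)\to0$ as $\tau\to1/2$.

(ii) $0<\inf\beta(\tau)\le\sup\beta(\tau)<1$.

(iii) $E(\omega_t^s+\omega_t^{-s}+\alpha_t^s+\alpha_t^{-s})<\infty$ for some $s>0$.

In particular, $|y_t|=\omega_t+\alpha_tS_{t-1}(\beta_t)$. We use the parameters

$$\vartheta=(a,b,k)'=\big(\log|\alpha|,\ \log\beta,\ \log(\omega/\alpha)\big)',\qquad \zeta=(b,k)',$$

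and put

$$p(\tau)=|2\tau-1|,\quad v(\tau)=\tfrac12p(\tau)\{1-p(\tau)\},\quad \lambda(\tau)=|\dot a(\tau)|,\quad \sigma(\tau)=v(\tau)\lambda(\tau).$$

The function $v$ lies between one half of the distance to $\{0,1/2,1\}$ and that distance. We call $m(\tau)=nv(\tau)$ the effective sample size.

**Assumption 2.**

(i) The closure of $\{\zeta(\tau):\tau\in\mathbb T\}$ is interior to a compact rectangle $K\subset(-\infty,0)\times\mathbb R$.

(ii) The function $\vartheta(\cdot)$ is twice continuously differentiable on $\mathbb T$, and $\dot a(\tau)$ has the sign of $\tau-1/2$. The vectors $d(\tau)=\dot\vartheta(\tau)/\dot a(\tau)$ and $(1,0,0)'$ belong to a compact rectangle $K_1\subset\{1\}\times[0,\infty)\times(-1,\infty)$.

(iii) $v(\tau)\|\ddot\vartheta(\tau)\|\le C\lambda(\tau)$ on $\mathbb T$.

(iv) $\sigma(\tau)\le C\sigma(u)$ for all $u$ in the closed interval between $\tau$ and the nearer of $1/4$ and $3/4$.

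Part (ii) is a quantitative form of the sufficient condition for non-crossing quantiles in Remark 2.2 of Zhu et al. (2023). Part (iii) is of the type introduced by Csörgő and Révész (1978). Part (iv) allows both heavy and light tails. Indeed, $\sigma\asymp1$ in a Pareto tail and near a simple zero of $\alpha$ at $1/2$, while $\sigma\asymp1/\log(1/v)$ in a Gaussian tail.

Both assumptions hold for all the normal and Tukey-lambda simulation designs of Zhu et al. (2023). They continue to hold, for suitable $K$, when $\alpha$ is multiplied by any positive constant.

### 2.2 Stationarity and mixing

The response at time $t$ to a unit impulse at time $i$ is

$$z_{i,i}=1,\qquad z_{i,t}=\alpha_t\sum_{j=i}^{t-1}\beta_t^{\,t-1-j}z_{i,j}.$$

These variables are supermultiplicative, so $\gamma=\lim_t t^{-1}E\log z_{0,t}$ exists.

**Theorem 2.1.** *Let Assumption 1 hold.*

*(i) If $\gamma<0$, then (1.1) has a causal, strictly stationary and ergodic solution $\{y_t^\circ\}$ with a finite moment of some positive order. It is the only strictly stationary solution with $E\log^+|y_t|<\infty$. Under Assumption 2, its absolute regularity coefficients decrease geometrically.*

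*(ii) If $\gamma\ge0$, every solution satisfies*

$$\lim_{\epsilon\downarrow0}\limsup_{t\to\infty}\Pr\big(\log|y_t|\le\epsilon\sqrt t\big)=0,$$

*so none is strictly stationary. For $0\le x<1$, the limit*

$$P_t(x)=\lim_{i\to-\infty}\sum_{j=0}^{t-i}x^j z_{i,t-j}/z_{i,t}$$

*exists almost surely and is stationary and ergodic in $t$.*

**Remark 2.1.** For constant $\beta$ we have $\gamma=E\log(\beta+\alpha_t)$, as in Nelson (1990). Related criteria for fixed lag coefficients are due to Bougerol and Picard (1992) and Kazakevičius and Leipus (2002). Part (i) verifies the mixing hypothesis, Assumption 6, on which the composite QR theory of Zhu et al. (2023) rests.

## 3 Quantile regression

### 3.1 Sign-split estimation

The signs of the observations are independent fair coin tosses whatever the coefficients are. We therefore condition on them. Let $J_t(\tau)=I\{(\tau-1/2)y_t>0\}$. Given $\mathcal F_{t-1}$ and $J_t(\tau)=1$, the $p(\tau)$th quantile of $\log|y_t|$ is $a+\log\{e^k+S_{t-1}(e^b)\}$ evaluated at $\vartheta(\tau)$. Its observable version is

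$$\tilde g_t(\vartheta)=a+\log\Big\{e^k+\sum_{j=1}^{t-1}e^{(j-1)b}|y_{t-j}|\Big\}.$$

The gradient depends only on $\zeta$. For $\eta=(\zeta,d)\in K\times K_1$, define the weight $\tilde w_t(\eta)=1/\{d'\dot{\tilde g}_t(\zeta)\}$.

Choose integers $N=N_n$ with $N/\log n\to\infty$ and $N/\sqrt n\to0$. Put

$$I_n=\{t:N<t\le n,\ |y_{t-1}|>e^N\}\tag{3.1}$$

if this set has more than $n/2$ elements, and $I_n=\{N+1,\dots,n\}$ otherwise. For a nonstationary series, this discards the rare periods in which the intercept matters. With $\rho_p(x)=x\{p-I(x<0)\}$, let $\hat\vartheta(\tau,\eta)$ be any minimizer over $\mathbb R\times K$ of

$$\sum_{t\in I_n}J_t(\tau)\,\tilde w_t(\eta)\,\rho_{p(\tau)}\{\log|y_t|-\tilde g_t(\vartheta)\}.\tag{3.2}$$

The estimator has two steps.

1. Compute a pilot $\check\vartheta(\tau)$ from (3.2) with $d=(1,0,0)'$, that is, with unit weights.
2. Put $h=v(\tau)m(\tau)^{-1/4}$. Let $\hat d(\tau)$ be the projection onto $K_1$ of
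$$\frac{\check\vartheta(\tau+h)-\check\vartheta(\tau-h)}{\check a(\tau+h)-\check a(\tau-h)},$$
or $(1,0,0)'$ if this ratio is undefined. Set $\hat\eta(\tau)=(\check\zeta(\tau),\hat d(\tau))$ and $\hat\vartheta(\tau)=\hat\vartheta(\tau,\hat\eta(\tau))$.

No knowledge of $\gamma$ is needed. The logarithmic transformation comes from the least absolute deviations estimator of Peng and Yao (2003). The second step estimates the density weights of Newey and Powell (1990).

### 3.2 Asymptotic properties

Let $S_t^\circ$ be the function $S_t$ of the stationary solution, and define

$$g_t(\vartheta)=\begin{cases}a+\log\{e^k+S^\circ_{t-1}(e^b)\},&\gamma<0,\\ a+\log P_{t-1}(e^b),&\gamma\ge0.\end{cases}$$

When $\gamma\ge0$ this does not involve $k$. In that case **the third coordinate is deleted from all vectors in the limit results**, which then concern $\alpha(\cdot)$ and $\beta(\cdot)$. The intercept is likewise left out in Francq and Zakoïan (2012) and Wang et al. (2022). Put

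$$Z_t(\tau)=\frac{\dot g_t(\vartheta(\tau))}{d(\tau)'\dot g_t(\vartheta(\tau))},\qquad \psi_t(\tau)=J_t(\tau)\big\{p(\tau)-I(|U_t-\tfrac12|<|\tau-\tfrac12|)\big\},$$

$$T_n(\tau)=n^{-1/2}\sum_{t\in I_n}Z_t(\tau)\psi_t(\tau),\qquad \Omega_n(\tau)=n^{-1}\sum_{t\in I_n}Z_t(\tau)Z_t(\tau)'.$$

Let $\Omega(\tau_1,\tau_2)=E\{Z_t(\tau_1)Z_t(\tau_2)'\}$ and $\Omega(\tau)=\Omega(\tau,\tau)$. The covariance of $\psi_t(\tau_1)$ and $\psi_t(\tau_2)$ is

$$v(\tau_1,\tau_2)=\tfrac12\big[\min\{p(\tau_1),p(\tau_2)\}-p(\tau_1)p(\tau_2)\big]$$

for levels on the same side of $1/2$, and $v(\tau_1,\tau_2)=0$ otherwise. Finally, take any $m_n\to\infty$ with $m_n/n\to0$, and set

$$\mathcal T_n=\{\tau\in\mathbb T:m(\tau)\ge m_n\}.$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, with any value of $\gamma$. The eigenvalues of $\Omega(\tau)$ are bounded away from zero and infinity on $\mathbb T$, and $\sup_{\mathbb T}\|\Omega_n-\Omega\|\to_p0$. There is a constant $C$ such that, with probability tending to one, simultaneously for all $\tau\in\mathcal T_n$,*

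$$\|\hat\vartheta(\tau)-\vartheta(\tau)\|\le\sigma(\tau)\frac{\{\log m(\tau)\}^C}{m(\tau)^{1/2}}\tag{3.3}$$

*and*

$$\left\|\frac{m(\tau)^{1/2}}{\sigma(\tau)}\{\hat\vartheta(\tau)-\vartheta(\tau)\}-\Omega_n^{-1}(\tau)\frac{T_n(\tau)}{v(\tau)^{1/2}}\right\|\le\frac{\{\log m(\tau)\}^C}{m(\tau)^{1/4}}.\tag{3.4}$$

Since $\sigma$ is bounded, (3.3) implies uniform consistency on $\mathcal T_n$. No factor $\log n$ appears, which is why $m_n$ may diverge arbitrarily slowly.

For studentization, let $\hat\sigma(\tau)=v(\tau)|\check a(\tau+h)-\check a(\tau-h)|/(2h)$. Define $\hat\Omega(\tau)$ by substituting $\tilde w_t(\hat\eta(\tau))\dot{\tilde g}_t(\check\zeta(\tau))$ for $Z_t(\tau)$ in $\Omega_n(\tau)$. Keep only its leading $2\times2$ block when the set (3.1) is used.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, with any value of $\gamma$.*

*(i) For every sequence $\tau_n$ with $m(\tau_n)\to\infty$,*

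$$\frac{m(\tau_n)^{1/2}}{\sigma(\tau_n)}\,\Omega^{1/2}(\tau_n)\{\hat\vartheta(\tau_n)-\vartheta(\tau_n)\}\to_dN(0,I).$$

*The same holds with $\hat\sigma$ and $\hat\Omega$ in place of $\sigma$ and $\Omega$.*

*(ii) For every $\kappa\in[0,1/2)$, in the space of bounded vector functions on $\mathbb T$,*

$$I(\cdot\in\mathcal T_n)\,\frac{\sqrt n\{\hat\vartheta(\cdot)-\vartheta(\cdot)\}}{\lambda(\cdot)\,v(\cdot)^\kappa}\rightsquigarrow\frac{\mathbb G(\cdot)}{v(\cdot)^\kappa},$$

*where $\mathbb G$ is a centred Gaussian process with covariance $v(\tau_1,\tau_2)\Omega^{-1}(\tau_1)\Omega(\tau_1,\tau_2)\Omega^{-1}(\tau_2)$.*

Let $\hat\theta(\tau)$ be the estimator in the original parameters. On compact subsets of $\mathbb T$, part (ii) and the delta method give weak convergence of $\sqrt n(\hat\theta-\theta)$, the type of conclusion obtained by Zhu et al. (2023).

To compare the limits, let $\dot q_t$ be the gradient of $\omega+\alpha S^\circ_{t-1}(\beta)$ at $\theta(\tau)$. Let $f_t$ be the conditional density of $y_t^\circ$ at its $\tau$th conditional quantile. The self-weighted estimator with weights $W_t$ has asymptotic covariance

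$$\Sigma_W(\tau)=\tau(1-\tau)\{E(W_tf_t\dot q_t\dot q_t')\}^{-1}E(W_t^2\dot q_t\dot q_t')\{E(W_tf_t\dot q_t\dot q_t')\}^{-1}.$$

**Corollary 3.1.** *Let Assumptions 1 and 2 hold, let $\gamma<0$, and fix $\tau\in\mathbb T$. Then $\sqrt n\{\hat\theta(\tau)-\theta(\tau)\}\to_dN(0,\Sigma(\tau))$, where*

$$\Sigma(\tau)=v(\tau)\{E(f_t^2\dot q_t\dot q_t')\}^{-1}\le\frac{|2\tau-1|}{\max(\tau,1-\tau)}\,\Sigma_W(\tau)$$

*for all weights for which $\Sigma_W(\tau)$ is defined.*

The factor is always below one. It approaches one in the tails, equals $2/3$ at the quartiles, and tends to zero at the median. Near a simple zero of $\alpha$, the asymptotic variance for $\beta(\tau)$ is of order $|\tau-1/2|^{-1}$. Under self-weighting its order is at least $|\tau-1/2|^{-2}$.

### 3.3 A lower bound

**Theorem 3.3.** *Fix a model satisfying Assumptions 1 and 2, with zero initial values. There are $c>0$ and a class $\mathcal P$ of models with the following properties. All members satisfy both assumptions with common rectangles and constants, and their functions $\sigma$ are within a factor of two of the given one. For every $n$, $\tau\in\mathbb T$, $j\in\{1,2,3\}$ and every estimator $\bar\vartheta_j$,*

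$$\sup_{\mathcal P}\ \Pr\Big[|\bar\vartheta_j-\vartheta_j(\tau)|\ge c\,\sigma(\tau)\min\{1,m(\tau)^{-1/2}\}\Big]\ge\frac14 .$$

Thus no estimator improves on the rate in Theorem 3.2(i) uniformly over $\mathcal P$. If $m(\tau_n)$ stays bounded, an error of $o_p(\sigma(\tau_n))$ is not uniformly attainable. Where $\sigma\asymp1$, this rules out uniformly consistent estimation of $\beta(\tau_n)$.

## 4 Conclusion and discussion

The coefficients $\alpha(\tau)$ and $\beta(\tau)$ admit Gaussian inference whenever the effective sample size diverges, whether or not the series is stationary. Under stationarity the intercept does as well, and conditioning on the signs lowers the asymptotic covariance at every level.

The results have limits. Assumptions 1 and 2 replace the conditions that Zhu et al. (2023) place on the process and its conditional density, and are not implied by them. The limit theorems concern a fixed model, whereas Theorem 3.3 is a minimax statement. Corollary 3.1 does not claim efficiency among estimators that pool information across levels. Higher model orders and finite-sample performance are not studied here.

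# Appendix

Section A collects notation. Sections B.1–B.3 prove the theorems from the lemmas in Section B.4. Theorem 2.1 uses only Lemmas B.1 and B.2, so it is available in the later lemmas.

## A Notation

**Operators.** Fix $\bar\beta\in(\sup\beta,1)$. Under Assumption 2, take a compact rectangle $K^+\subset(-\infty,0)\times\mathbb R$ with $K$ in its interior, and require $\bar\beta>e^b$ on $K^+$. The exponent $s\in(0,1]$ is taken sufficiently small.

On $C[0,\bar\beta]$ with the supremum norm, define the positive operators

$$M_tf(x)=xf(x)+\alpha_tf(\beta_t),\qquad \Pi_{i,t}=M_t\cdots M_{i+1}.$$

Since $S_t=M_tS_{t-1}+\omega_t$, induction gives

$$\Pi_{i,t}1(x)=\sum_{j=i}^tx^{t-j}z_{i,j},\qquad S_t=\Pi_{i,t}S_i+\sum_{j=i+1}^t\omega_j\Pi_{j,t}1.\tag{A.1}$$

For $f>0$ write $\operatorname{osc}f=\sup f/\inf f$. Put

$$D_t=\sum_{j\le t}\bar\beta^{\,t-j}/z_{j,t},\qquad \epsilon_{j,t}=D_j\bar\beta^{\,t-j}/z_{j,t}.$$

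**The stationary problem.** Define the predictable variables

$$\begin{aligned}L_t&=1+\log(1+\|S^\circ_{t-1}\|),&\chi_t&=I(t>N),&&\text{if }\gamma<0,\\ L_t&=1+\log D_{t-1},&\chi_t&=I(t>N,\ |y_{t-1}|>e^N),&&\text{if }\gamma\ge0.\end{aligned}$$

Lemma B.1 and the construction of $S_t^\circ$ below give $Ee^{sL_t}<\infty$.

Replacing $(y_t,U_t)$ by $(-y_t,1-U_t)$ exchanges the two halves of $\mathbb T$. We therefore write arguments about a single level for $\tau>1/2$. Set

$$Q_t(u)=g_t(\vartheta(u)),\quad Y_t=Q_t(U_t),\quad w_t(\eta)=1/\{d'\dot g_t(\zeta)\},\quad \eta(\tau)=(\zeta(\tau),d(\tau)).$$

Then $Z_t(\tau)=w_t(\eta(\tau))\dot g_t(\vartheta(\tau))=\lambda(\tau)\dot g_t(\vartheta(\tau))/\dot Q_t(\tau)$. The corresponding criterion and score are

$$G(\vartheta;\tau,\eta)=\sum_{t=1}^n\chi_tJ_t(\tau)w_t(\eta)\rho_{p(\tau)}\{Y_t-g_t(\vartheta)\},$$

$$\Psi(\vartheta;\tau,\eta)=\sum_{t=1}^n\chi_tJ_t(\tau)w_t(\eta)\dot g_t(\vartheta)\big[p(\tau)-I\{Y_t<g_t(\vartheta)\}\big].$$

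By Lemma B.4, we may and do use $\chi_t$ in place of $I(t\in I_n)$ in $T_n$ and $\Omega_n$.

**Blocks.** For $\tau_0>1/2$, let $v_0,\lambda_0,\sigma_0,m$ be the values of $v,\lambda,\sigma,m(\cdot)$ at $\tau_0$. The block centred at $\tau_0$ and its enlargement are

$$\mathcal B=[\tau_0-v_0/8,\tau_0+v_0/8],\qquad \mathcal B^+=[\tau_0-v_0/2,\tau_0+v_0/2].$$

Cover $(1/2,1)$ by blocks so that, for each $j$, at most $C$ of them have $v_0\in(2^{-j-1},2^{-j}]$. Only blocks with $m$ above a large constant are used. The symbol $\Lambda$ denotes a quantity $C(\log m)^C$ and may change between occurrences.

A statement holds *blockwise* if there are events $\mathcal G_n$ with $\Pr(\mathcal G_n)\to1$ such that, for each block, the probability that $\mathcal G_n$ occurs and the statement fails is at most $C/m$. Summing a geometric series, such a statement holds on all blocks with $m\ge m_n/4$ at once, with probability tending to one.

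## B Technical proofs

### B.1 Proof of Theorem 2.1

*Existence and uniqueness.* We use the same series solution as Zhu et al. (2023), written as $S_t^\circ=\sum_{j\le t}\omega_j\Pi_{j,t}1$. By Lemma B.1(b) and independence, $E\|S_t^\circ\|^s<\infty$.

Put $y_t^\circ=\operatorname{sgn}(U_t-1/2)S_t^\circ(0)$. By (A.1), $S_t^\circ(x)=\sum_jx^j|y^\circ_{t-j}|$ and $S^\circ_t=M_tS^\circ_{t-1}+\omega_t$. Thus $y_t^\circ$ solves (1.1). It is stationary and ergodic, being a fixed function of $U_t,U_{t-1},\dots$.

Every solution with $\|S_i\|<\infty$ satisfies

$$S_t-S_t^\circ=\Pi_{i,t}(S_i-S_i^\circ).\tag{B.1}$$

For a stationary solution with a logarithmic moment, $\|S_i\|$ is finite and its law does not depend on $i$. Letting $i\to-\infty$ proves uniqueness.

*Mixing.* For a power series $f$ with nonnegative coefficients and $\|f\|<\infty$, let $\mathcal L_f$ be the law of $\omega(U)+\alpha(U)f(\beta(U))$. We claim that, for some $c_0\in(0,s/2]$,

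$$d_{TV}(\mathcal L_f,\mathcal L_{f^*})\le CL^2\|f-f^*\|^{c_0},\qquad L=1+\log(1+\|f\|).\tag{B.2}$$

We may suppose that $\epsilon=\|f-f^*\|$ is small. Let $Q,Q^*$ be the logarithms of the two quantile functions on $(1/2,1)$. Then $|Q-Q^*|\le C\epsilon$, and $|\dot Q-\dot Q^*|\le CL^2\epsilon^{1/2}\lambda$ by Lemma B.2(a).

By Lemma B.2(b), choose $c_0$ so that $v(u)\ge\epsilon^{c_0}$ implies $\sigma(u)\ge c\epsilon^{1/2}$. For such $u$, Lemma B.2(c) yields $u^*$ with

$$Q(u^*)=Q^*(u),\qquad |u^*-u|\le C\epsilon/\lambda(u)\le C\epsilon^{1/2}v(u).$$

The ratio of the densities at this common value is $\dot Q^*(u)/\dot Q(u^*)=1+O(L^2\epsilon^{1/2})$. The remaining $u$ have measure $O(\epsilon^{c_0})$. Treating the negative half in the same way proves (B.2).

Build $S_t^*$ from the same $U_t$ for $t\ge1$ and an independent copy of the earlier ones. The absolute regularity coefficient at lag $r+1$ is at most the expected total variation distance between the laws of the future paths started from $S_r^\circ$ and $S_r^*$.

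Couple these paths maximally one step at a time, as in Doukhan and Neumann (2019). If they agree for $j$ steps, their states differ by $x^j(S_r^\circ-S_r^*)$. The coefficient is therefore at most

$$C\sum_{j\ge0}\bar\beta^{\,jc_0}E\big(L_{r+j+1}^2\|S_r^\circ-S_r^*\|^{c_0}\big)\le Ce^{-cr},$$

by (B.1), Lemma B.1(b) and the Cauchy–Schwarz inequality.

*The case $\gamma\ge0$.* Lemma B.1(c) constructs $P_t$ on $[0,\bar\beta]$, and $\bar\beta$ may be arbitrarily close to one. Put

$$\xi_t=\log\{\alpha_tP_{t-1}(\beta_t)\}=\lim_{i\to-\infty}\log(z_{i,t}/z_{i,t-1}).$$

Lemma B.1(a) gives

$$0\le\sum_{i=j+1}^t\xi_i-\log z_{j,t}\le\log D_j,\tag{B.3}$$

so $E\xi_t=\gamma$. By Lemma B.1(c), $\xi_t$ differs from $\log(z_{t-r,t}/z_{t-r,t-1})$ by at most $\log(1+\epsilon_{t-r,t-1})$. This error is geometrically small in $L^2$.

Theorem 21.1 of Billingsley (1968) applies to square-integrable stationary functions of an independent sequence whose finite-window $L^2$ approximation errors are summable. It shows that $\varsigma^2=\lim t^{-1}\operatorname{var}(\sum_{i=1}^t\xi_i)$ exists, and that the invariance principle holds if $\varsigma^2>0$.

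To prove positivity, fix $1\le i<t$. Let $z^{(i)}$ be the value of $z_{0,t}$ when $\alpha_i$ is replaced by zero. It is independent of $U_i$, and by linearity $z_{0,t}=z^{(i)}+z_{0,i}z_{i,t}$. Moreover,

$$z^{(i)}\ge z_{0,i-1}\alpha_{i+1}\beta_{i+1}z_{i+1,t},\qquad z_{0,i}\le\alpha_iD_{i-1}z_{0,i-1},\qquad z_{i,t}\le(1+\alpha_{i+1})z_{i+1,t}.$$

Together with Lemma B.1(a), these show that $R_i=z_{0,i}z_{i,t}/z^{(i)}$ satisfies

$$D_i^{-1}\le R_i\le C\alpha_iD_{i-1}(1+\alpha_{i+1}^{-1}).$$

Hence $\phi_i=E\{\log(1+R_i)\mid U_i\}$ obeys $\phi_i\le C\alpha_i^s$ and $E\phi_i\ge E\log(1+D_0^{-1})>0$. Since $\alpha_i$ is arbitrarily small with positive probability, $\operatorname{var}\phi_i\ge c$ uniformly in $i$ and $t$.

The variable $E(\log z_{0,t}\mid U_i)$ equals $\phi_i$ plus a constant. Bessel's inequality now gives $\operatorname{var}(\log z_{0,t})\ge c(t-1)$. By (B.3), $\varsigma^2>0$.

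Every solution satisfies $|y_t|\ge\omega_jz_{j,t}$ for $1\le j\le t$, by induction. Thus

$$\log|y_t|\ge\max_{1\le j\le t}\sum_{i=j+1}^t(\xi_i-\gamma)-\max_{1\le j\le t}\big(|\log\omega_j|+\log D_j\big).$$

The first maximum, divided by $\varsigma\sqrt t$, converges in law to $|N(0,1)|$. The second is $O_p(\log t)$. This proves (ii). ∎

### B.2 Proofs of Theorems 3.1–3.2 and Corollary 3.1

**Proof of Theorem 3.1.** The assertions about $\Omega$ are Lemma B.3(b). Work on the event, of probability tending to one, where $\Omega_n\ge cI$, the conclusions of Lemma B.4 hold, and those of Lemmas B.6 and B.7 hold on all blocks with $m\ge m_n/4$. On these blocks $\sigma_0\ge n^{-C}$, whereas $e^{-cN}$ is eventually smaller than every negative power of $n$.

Lemmas B.4 and B.6 then give

$$\sup_{\tau\in\mathcal B,\ \eta}\|\hat\vartheta(\tau,\eta)-\vartheta(\tau)\|\le\Lambda\sigma_0m^{-1/2}.$$

This proves (3.3), both for $\hat\vartheta$ and for the pilot.

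Apply the pilot bound at $\tau\pm h$, where $v$ and $\sigma$ are comparable to their values at $\tau$. Since $h\lambda(\tau)\asymp\sigma_0m^{-1/4}$, Assumption 2(iii) gives

$$\check\vartheta(\tau+h)-\check\vartheta(\tau-h)=2h\lambda(\tau)\{d(\tau)+O(\Lambda m^{-1/4})\}.$$

Projection onto a rectangle acts coordinatewise, so

$$\|\hat\eta(\tau)-\eta(\tau)\|+|\hat\sigma(\tau)/\sigma(\tau)-1|\le\Lambda m^{-1/4}.\tag{B.4}$$

Let $\vartheta^*=\vartheta(\tau)+n^{-1/2}\lambda(\tau)\Omega_n^{-1}(\tau)T_n(\tau)$. By (B.6), $\|\vartheta^*-\vartheta(\tau)\|\le\Lambda\sigma_0m^{-1/2}$. Hence $\vartheta^*$ is an admissible comparison point in Lemma B.4.

Along any segment, $G$ is absolutely continuous with directional derivative given almost everywhere by $-\Psi$. Zero residuals cause no difficulty, because a smooth function has zero derivative almost everywhere on its zero set. Integrating Lemma B.7 from $\vartheta^*$ to $\hat\vartheta=\hat\vartheta(\tau)$, with $\eta=\hat\eta(\tau)$, gives

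$$e^{-cN}\ge G(\hat\vartheta)-G(\vartheta^*)\ge\frac{cm}{\sigma_0}\|\hat\vartheta-\vartheta^*\|^2-\Lambda m^{1/4}\|\hat\vartheta-\vartheta^*\|.$$

Therefore $\|\hat\vartheta-\vartheta^*\|\le\Lambda\sigma_0m^{-3/4}$, which is (3.4). ∎

**Proof of Theorem 3.2.** (i) The martingale $\Omega^{-1/2}(\tau_n)T_n(\tau_n)/v(\tau_n)^{1/2}$ has conditional covariance $\Omega^{-1/2}\Omega_n\Omega^{-1/2}\to_pI$. The fourth moments of its increments sum to $O(1/m(\tau_n))$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and (3.4) give the first assertion.

By (B.4), Lemma B.4 and the moments of $L_t$, we have $\hat\sigma/\sigma\to_p1$ and $\hat\Omega-\Omega_n\to_p0$ uniformly on $\mathcal T_n$. The second assertion follows.

(ii) By Theorem 3.1, it suffices to prove weak convergence of $I(\cdot\in\mathcal T_n)T_n/v^\kappa$. The ergodic theorem and the same central limit theorem give Gaussian finite-dimensional limits for $T_n$, with covariance $v(\tau_1,\tau_2)\Omega(\tau_1,\tau_2)$.

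For tightness, fix a block and put $V_n=T_n/\sqrt{v_0}$. Assumption 2 gives $\|\dot\eta\|\le C/v$. For $\tau,\tau^*\in\mathcal B$ and $x=|\tau-\tau^*|/v_0$, it follows that $\|Z_t(\tau)-Z_t(\tau^*)\|\le CL_t^3x$. The conditional second and fourth moments of $Z_t(\tau)\psi_t(\tau)-Z_t(\tau^*)\psi_t(\tau^*)$ are thus at most $CL_t^Cv_0x$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) yields

$$E\|V_n(\tau)-V_n(\tau^*)\|^4\le C(x^2+x/m).$$

Let $j^*$ be the least integer with $2^{j^*}\ge\sqrt m$. For $j\le j^*$, divide $\mathcal B$ into $2^j$ equal cells. The largest increment of $V_n$ between adjacent endpoints has $L^4$ norm at most $C2^{-j/4}$.

Sum these bounds from level $i$ to level $j^*$, and use (B.8) inside the finest cells. Blockwise, the oscillation of $V_n$ on every cell of level $i\le j^*$ is at most

$$\Xi_i+\Lambda m^{-1/4},\qquad\text{where } E\Xi_i\le C2^{-i/4}.\tag{B.5}$$

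With probability tending to one, the supremum of $\|T_n\|/v^\kappa$ over the blocks with $v_0\le\epsilon$ and $m\ge m_n/4$ is consequently bounded by

$$C\sum_{\mathcal B}v_0^{1/2-\kappa}\{\|V_n(\tau_0)\|+\Xi_0+1\},$$

the sum being over those blocks. Its expectation is at most $C\epsilon^{1/2-\kappa}$.

The blocks with $v_0>\epsilon$ are finite in number and eventually lie in $\mathcal T_n$. Partition them using (B.5) with $i$ large. This gives a finite partition of $\mathbb T$ on whose members the oscillation is asymptotically as small as desired, with probability as close to one as desired. Together with finite-dimensional convergence, this is the criterion for weak convergence in van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.6). ∎

**Proof of Corollary 3.1.** The conditional quantile $q_t$ satisfies $f_t=1/|q_t\dot Q_t(\tau)|$ and $\partial q_t/\partial\vartheta=q_t\dot g_t$. Hence $f_t\,\partial q_t/\partial\vartheta=\pm Z_t(\tau)/\lambda(\tau)$. By the delta method, the covariance $v\lambda^2\Omega^{-1}$ from Theorem 3.2 becomes $v\{E(f_t^2\dot q_t\dot q_t')\}^{-1}$.

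The matrix Cauchy–Schwarz inequality for $W_t\dot q_t$ and $f_t\dot q_t$ gives $\Sigma_W\ge\tau(1-\tau)\{E(f_t^2\dot q_t\dot q_t')\}^{-1}$. Finally, $v(\tau)=|2\tau-1|\min(\tau,1-\tau)$. ∎

### B.3 Proof of Theorem 3.3

Fix $n$, $j$ and $\tau>1/2$, and use the block notation with $\tau_0=\tau$, now for any $m$. Take a smooth $\varphi$ supported in $[-1/4,1/4]$ with $\varphi(0)=1$. Take a smooth nondecreasing $\Phi$ that is zero on $(-\infty,-1/2]$, is constant on $[1/2,\infty)$, and has $\dot\Phi\ge1$ on $[-1/4,1/4]$.

For a small constant $\epsilon$, put $x=\epsilon^2\min(1,m^{-1/2})$ and

$$\vartheta^0(u)=\vartheta(u)+\epsilon\sigma_0\Phi\Big(\frac{u-\tau}{v_0}\Big)\mathbf e_2,\qquad \vartheta^1(u)=\vartheta^0(u)+x\sigma_0\varphi\Big(\frac{u-\tau}{v_0}\Big)\mathbf e_j,$$

where $\mathbf e_j$ is the $j$th coordinate vector.

The perturbations are $O(\epsilon)$. Their first and second derivatives vanish outside $\mathcal B^+$ and are $O(\epsilon\lambda_0)$ and $O(\epsilon\lambda_0/v_0)$. The term in $\Phi$ keeps $\dot b\ge0$. For small $\epsilon$, both models therefore satisfy the assumptions with a slightly enlarged $K_1$ and constants free of $n$ and $\tau$, and $\sigma$ changes by a factor of at most two. Let $\mathcal P$ consist of all these models.

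Given a common past, let $Q^i(u)=\tilde g_t(\vartheta^i(u))$. Lemma B.2 applies with

$$L=1+\log\{(1+\|S_{t-1}\|)/(1+|y_{t-1}|)\}.$$

The map $F=(Q^1)^{-1}\circ Q^0$ sends $\mathcal B^+$ onto itself and is the identity elsewhere. On $\mathcal B^+$ we have

$$|Q^1-Q^0|\le CLx\sigma_0,\qquad |F(u)-u|\le CLxv_0,\qquad |\dot Q^1-\dot Q^0|\le CL^2x\lambda_0 .$$

Using the bound on $\ddot Q^1$, the likelihood ratio $\dot F(u)=\dot Q^0(u)/\dot Q^1(F(u))$ satisfies $|\dot F-1|\le CL^3x$ and $\dot F\ge c/L$. The conditional Kullback–Leibler divergence is

$$\int_{\mathcal B^+}(\dot F-1-\log\dot F)\,du\le\int_{\mathcal B^+}\frac{(\dot F-1)^2}{\dot F}\,du\le CL^7x^2v_0.$$

It remains to bound $EL^7$ under model 0. This model multiplies each $\beta_t$ by a factor in $[1,e^{C\epsilon}]$, and hence each $z_{i,t}$ by a factor in $[1,e^{C\epsilon(t-i)}]$. If the original model has $\gamma<0$, Lemma B.1(b) bounds $E\|S_t\|^s$ uniformly for small $\epsilon$. If it has $\gamma\ge0$, then (A.1) and Lemma B.1(a) bound $\|S_t\|/|y_t|$ by the original $D_t$. In both cases $EL^7\le C$.

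By the chain rule, the divergence between the sample laws is at most $Cmx^2\le C\epsilon^4\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. The two values of $\vartheta_j(\tau)$ differ by $x\sigma_0$. Under one of the two models, any estimator therefore errs by at least $x\sigma_0/2$ with probability at least $1/4$. ∎

### B.4 Lemmas

Assumption 1 is in force throughout, and Assumption 2 from Lemma B.2 onwards.

**Lemma B.1.**

*(a) For $i\le j\le t$, $\;z_{i,j}\Pi_{j,t}1\le\Pi_{i,t}1\le z_{i,j}D_j\Pi_{j,t}1$.*

*(b) If $\gamma<0$, then $E\|\Pi_{0,t}\|^s\le Ce^{-ct}$.*

*(c) If $\gamma\ge0$, then $ED_t^s<\infty$ and $E\epsilon_{j,t}^s\le Ce^{-c(t-j)}$. For $f>0$,*

$$\operatorname{osc}(\Pi_{j,t}f/\Pi_{j,t}1)\le1+\bar\beta^{\,t-j}\operatorname{osc}(f)/z_{j,t}.$$

*The limit $P_t$ exists and is a power series with positive coefficients. It satisfies $1=P_t(0)\le P_t\le D_t$ and $\operatorname{osc}(P_t/\Pi_{j,t}1)\le1+\epsilon_{j,t}$.*

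**Lemma B.2.** *Let $f$ be a power series with nonnegative coefficients and $f(\bar\beta)<\infty$. Let $\iota\in\{0,1\}$ with $\iota+f(0)>0$. Put $g(\vartheta)=a+\log\{\iota e^k+f(e^b)\}$, and let $L\ge1+\log[\{\iota+f(\bar\beta)\}/\{\iota+f(0)\}]$.*

*(a) On $\mathbb R\times K^+$, $g$ is convex, $\|\dot g\|\le CL$, $\|\ddot g\|\le CL^2$, and $c\le d'\dot g\le CL$ for $d\in K_1$. If $g^*$ is convex and differentiable with $|g^*-g|\le\epsilon\le1$ there, then $\|\dot g^*-\dot g\|\le CL^2\epsilon^{1/2}$ on $\mathbb R\times K$.*

*(b) We have $cv^C\le\sigma\le C$. If $|u-\tau|\le v(\tau)/2$, then $v(u)\asymp v(\tau)$ and $\lambda(u)\asymp\lambda(\tau)$.*

*(c) On $(1/2,1)$, the function $Q(u)=g(\vartheta(u))$ satisfies $c\lambda\le\dot Q\le CL\lambda$, $|\ddot Q|\le CL^2\lambda/v$, and*

$$|Q(u)-Q(\tau)|\ge c\,\sigma(\tau)\log\{1+|u-\tau|/v(\tau)\}.$$

**Lemma B.3.**

*(a) There are $c>0$ and finitely many events $A_{t,1},\dots,A_{t,l}$ of positive probability, each a fixed function of $U_{t-1},U_{t-2},\dots$, with the following property. For any $\vartheta,\vartheta^*\in\mathbb R\times K$, there are an index $i$ and a sign such that, on $A_{t,i}$,*

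$$\pm\{g_t(\vartheta)-g_t(\vartheta^*)\}\ge c\|\vartheta-\vartheta^*\|\quad\text{and}\quad L_t\le1/c.$$

*(b) We have $n^{-1}\sum_{t=1}^n\chi_t\to_p1$, $cI\le\Omega(\tau)\le CI$, and $\sup_{\mathbb T}\|\Omega_n-\Omega\|\to_p0$.*

**Lemma B.4.** *With probability tending to one, the following hold. First, $I_n=\{t\le n:\chi_t=1\}$. Second, $\|\dot{\tilde g}_t-\dot g_t\|\le e^{-cN}$ on $\mathbb R\times K$ for $t\in I_n$. Third, for all $\tau$ and $\eta$,*

$$G(\hat\vartheta(\tau,\eta);\tau,\eta)\le\inf_{|a|\le n,\ \zeta\in K}G(\vartheta;\tau,\eta)+e^{-cN}.$$

**Lemma B.5.** *Fix a block, and let $z$ range over a Euclidean set of bounded dimension and diameter. Let $X_t(z)$ be a sum of boundedly many terms of the forms*

$$H_t\psi_t(\tau)\qquad\text{and}\qquad H_t\{I(U_t<u_t)-I(U_t<\tau)\}.$$

*Here $\tau=\tau(z)\in\mathcal B$, while $H_t=H_t(z)$ and $u_t=u_t(z)\in\mathcal B^+$ are $\mathcal F_{t-1}$-measurable. Suppose that $|H_t|\le\Lambda$, that $H_t$, $u_t/v_0$ and $\tau/v_0$ are $\Lambda$-Lipschitz in $z$, and that $E\{X_t(z)^2\mid\mathcal F_{t-1}\}\le V/n$ for a nonrandom $V$. Then, with probability at least $1-1/m$,*

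$$\sup_z\Big|\sum_{t=1}^n\big[X_t(z)-E\{X_t(z)\mid\mathcal F_{t-1}\}\big]\Big|\le C\sqrt{V\log m}+\Lambda.$$

**Lemma B.6.** *Blockwise, for all $\tau\in\mathcal B$, all $\eta$ and all $\vartheta\in\mathbb R\times K$,*

$$\Big\|\sum_{t=1}^n\chi_tw_t(\eta)\dot g_t(\vartheta)\psi_t(\tau)\Big\|\le\Lambda\sqrt m.\tag{B.6}$$

*Moreover, for a suitable $\Lambda$, the condition $\|\vartheta-\vartheta(\tau)\|\ge\Lambda\sigma_0m^{-1/2}$ implies*

$$G(\vartheta;\tau,\eta)-G(\vartheta(\tau);\tau,\eta)\ge\|\vartheta-\vartheta(\tau)\|.$$

**Lemma B.7.** *For every $\Lambda_1=C(\log m)^C$ there is a $\Lambda$ such that the following hold blockwise. If $\tau\in\mathcal B$, $\|\delta\|\le\Lambda_1\sigma_0m^{-1/2}$ and $\|\eta-\eta(\tau)\|\le\Lambda_1m^{-1/4}$, then*

$$\Big\|\Psi(\vartheta(\tau)+\delta;\tau,\eta)-\sqrt nT_n(\tau)+\frac n{\lambda(\tau)}\Omega_n(\tau)\delta\Big\|\le\Lambda m^{1/4}.\tag{B.7}$$

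*If $\tau,\tau^*\in\mathcal B$ and $|\tau-\tau^*|\le v_0m^{-1/2}$, then*

$$\sqrt n\,\|T_n(\tau)-T_n(\tau^*)\|\le\Lambda m^{1/4}.\tag{B.8}$$

**Proof of Lemma B.1.** (a) Applying $\Pi_{j,t}$ to $\Pi_{i,j}1\ge z_{i,j}$ gives the lower bound. At $x=0$ it reads $z_{i,t}\ge z_{i,j}z_{j,t}$. Hence $\|\Pi_{i,j}1\|=\sum_{l=i}^j\bar\beta^{\,j-l}z_{i,l}\le z_{i,j}D_j$, which gives the upper bound.

(b) We have $\prod_{i=1}^t\alpha_i\le z_{0,t}\le\|\Pi_{0,t}\|\le\prod_{i=1}^t(1+\alpha_i)$. The subadditive ergodic theorem (Kingman, 1973) therefore applies to $-\log z_{0,t}$ and to $\log\|\Pi_{0,t}\|$. Both, divided by $t$, converge almost surely and in mean. By (A.1), the second limit is at most $\max(\gamma,\log\bar\beta)<0$.

So $E\log\|\Pi_{0,r}\|<0$ for some $r$, and $E\|\Pi_{0,r}\|^s<1$ for small $s$. Multiplying over independent stretches of length $r$ proves (b).

(c) Since $\gamma>\log\bar\beta$, the same argument applied to the submultiplicative variables $\bar\beta^{\,t}/z_{0,t}$ gives $E(\bar\beta^{\,t}/z_{0,t})^s\le Ce^{-ct}$. Both moment bounds follow, because $D_j$ and $z_{j,t}$ are independent.

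The oscillation bound is a Doeblin contraction. Put $F_t=\Pi_{j,t}1$ and $R_t=\Pi_{j,t}f/F_t$. Then

$$R_t(x)=\pi_t(x)R_{t-1}(x)+\{1-\pi_t(x)\}R_{t-1}(\beta_t),\qquad \pi_t(x)=\frac{xF_{t-1}(x)}{xF_{t-1}(x)+z_{j,t}}.$$

The function $\pi_t$ is increasing. Thus $\inf R_t$ does not decrease, and $\sup R_t-\inf R_t$ is multiplied at each step by at most $\pi_t(\bar\beta)=\bar\beta F_{t-1}(\bar\beta)/F_t(\bar\beta)$. These factors telescope to $\bar\beta^{\,t-j}/F_t(\bar\beta)\le\bar\beta^{\,t-j}/z_{j,t}$, which proves the bound.

Take $f=\Pi_{i,j}1$, for which $\operatorname{osc}f\le D_j$. The functions $\Pi_{i,t}1/z_{i,t}$ equal one at zero, and $\epsilon_{j,t}\to0$ almost surely as $j\to-\infty$. They are therefore uniformly Cauchy, and their limit obeys the stated bounds.

Each ratio $z_{i,l}/z_{i,l-1}$ then converges to $e^{\xi_l}=\alpha_lP_{l-1}(\beta_l)$. Since $z_{i,t-j}/z_{i,t}\le1/z_{t-j,t}$, dominated convergence gives

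$$P_t(x)=1+\sum_{j\ge1}x^j\exp(-\xi_t-\dots-\xi_{t-j+1}).\tag{B.9}$$

This is a power series with positive coefficients. ∎

**Proof of Lemma B.2.** (a) Choose a term of $\iota e^k+\sum_jf_je^{jb}$ with probability proportional to its size. Let $X$ indicate the first term, and let $J$ be the chosen power, with $J=0$ when $X=1$. Then $\dot g$ and $\ddot g$ are the mean and covariance of $(1,J,X)'$.

Since $E(\bar\beta e^{-b})^J\le Ce^L$, we have $\Pr(J>x)\le Ce^{L-cx}$. This gives both derivative bounds. Also $d'\dot g\ge\min(1,1+d_3)\ge c$.

For the last assertion, convexity places each partial derivative of $g^*$ between its two difference quotients with step $c\epsilon^{1/2}$. Both are within $CL^2\epsilon^{1/2}$ of the corresponding derivative of $g$.

(b) Assumption 2(iv) bounds $\sigma$ above. The other claims follow by integrating $|\dot v|\le1$ and $|\dot\lambda/\lambda|\le C/v$.

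(c) The derivative bounds follow from $\dot Q=\lambda d'\dot g$, $\ddot Q=\ddot\vartheta'\dot g+\dot\vartheta'\ddot g\dot\vartheta$ and $\lambda\le C/v$.

Put $x=|u-\tau|/v(\tau)$. If $x\le8$, monotonicity and (b) give the lower bound $c\sigma(\tau)\min(x,1/2)$, which suffices.

If $x>8$, then $\tau$ is within $2v(\tau)<1/8$ of an endpoint of $(1/2,1)$. The first quarter of the segment from $\tau$ to $u$ then lies between $\tau$ and $3/4$. On it, Assumption 2(iv) gives $\lambda(r)\ge c\sigma(\tau)/\{v(\tau)+|r-\tau|\}$. Integration yields $c\sigma(\tau)\log(1+x/4)$, which again suffices. ∎

**Proof of Lemma B.3.** We first verify two identification properties.

- (I1) If $g_t(0,\zeta)-g_t(0,\zeta^*)$ is almost surely constant, then $\zeta=\zeta^*$.
- (I2) If $\nu'\dot g_t(\zeta)=0$ almost surely, then $\nu=0$.

Write $x=e^b$. For $\gamma<0$, after a shift of time the two hypotheses read

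$$e^k+S^\circ_t(x)=c_1\{e^{k^*}+S^\circ_t(x^*)\},\qquad \nu_1\{e^k+S_t^\circ(x)\}+\nu_2x\dot S_t^\circ(x)+\nu_3e^k=0.$$

Each $|y_t^\circ|$ has a continuous conditional law. So the coefficient of $|y_t^\circ|$ must vanish, and then that of $|y_{t-1}^\circ|$. The first relation gives in turn $c_1=1$, $x=x^*$ and $k=k^*$. The second gives $\nu_1=0$, $\nu_2=0$ and $\nu_3=0$.

For $\gamma\ge0$, the hypotheses read $P_t(x)=c_1P_t(x^*)$ and $\nu_1P_t(x)+\nu_2x\dot P_t(x)=0$. By (B.9), $e^{\xi_t}P_t(x)=e^{\xi_t}+xP_{t-1}(x)$, and $\xi_t=Y_t$ has a continuous conditional law. Hence $c_1=1$ and $\nu_1=0$. Both properties now follow from $\dot P_t>0$.

(a) Consider the compact set of triples $(\zeta,\zeta^*,\nu)$ such that $\|\nu\|=1$ and the $\zeta$-component of $\nu$ and $\zeta-\zeta^*$ are linearly dependent. On it define

$$\Gamma_t=\nu'\int_0^1\dot g_t\{\zeta^*+r(\zeta-\zeta^*)\}\,dr.$$

If $\zeta=\zeta^*$, then $\Gamma_t$ is not almost surely zero, by (I2). Otherwise $\Gamma_t=\nu_1+c_2\{g_t(0,\zeta)-g_t(0,\zeta^*)\}$ with $(\nu_1,c_2)\ne0$, and the same holds by (I1).

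For each triple there are thus a sign and $c>0$ such that $\{\pm\Gamma_t>2c,\ L_t\le1/c\}$ has positive probability. As $\Gamma_t$ is $CL_t^2$-Lipschitz, on this event $\pm\Gamma_t>c$ throughout a nonrandom neighbourhood of the triple. Take a finite subcover and set $\nu=(\vartheta-\vartheta^*)/\|\vartheta-\vartheta^*\|$.

(b) The first claim is immediate for $\gamma<0$. For $\gamma\ge0$ it follows from Theorem 2.1(ii) and $N=o(\sqrt n)$.

The matrix $w_t(\eta)^2\dot g_t(\zeta)\dot g_t(\zeta)'$ is continuous on the compact set $K\times K_1$ and bounded by $CL_t^2$. Its mean is continuous, and positive definite by (I2). The uniform ergodic theorem applies to it. By the Cauchy–Schwarz inequality, the terms with $\chi_t=0$ contribute $o_p(1)$ uniformly. ∎

**Proof of Lemma B.4.** All bounds in this proof hold with probability tending to one, and all three coordinates are retained. The exponential moments give $\max_{t\le n}\{L_t+|a(U_t)|\}\le C\log n$. Omitting the initial values changes $S_t$ by at most $\bar\beta^{\,t}\|S_0\|$, which is at most $e^{-cN}$ for $t\ge N$.

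Let $\gamma<0$. By (B.1) and Lemma B.1(b), $\sup_{t\ge N}\|S_t-S_t^\circ\|\le e^{-cN}$. Also $\max_{N\le t\le n}|y_t|\le n^C<e^N$, so $I_n=\{N+1,\dots,n\}$. In this case put $\ell_t=0$.

Let $\gamma\ge0$. By Lemma B.3(b), the set (3.1) is selected. Take $r=\lfloor c_3N\rfloor$ and, for $N\le t<n$, write $S_t=\Pi_{t-r,t}S_{t-r}+R_t$ as in (A.1). We have $E\|R_t\|^s\le C^r$. For small $c_3$, Markov's inequality and $N/\log n\to\infty$ give

$$\max_t\|R_t\|\le e^{N/2},\qquad \max_t\epsilon_{t-r,t}\le e^{-cN}.$$

By (A.1) with $i=1$ and Lemma B.1(a), $\operatorname{osc}S_{t-r}\le D_{t-r}\operatorname{osc}S_1$, where $\operatorname{osc}S_1<\infty$. Whenever $|y_t|>e^N$, Lemma B.1(c) therefore yields

$$S_t(x)=|y_t|\,P_t(x)\{1+O(e^{-cN})\}$$

uniformly in $x$. Adding $e^k$ preserves this relation. In this case put $\ell_t=\log|y_{t-1}|$.

In both cases, for $t\in I_n$,

$$\sup_{\mathbb R\times K^+}|\tilde g_t-\ell_t-g_t|+\big|\log|y_t|-\ell_t-Y_t\big|\le e^{-cN}.$$

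Lemma B.2(a) gives the gradient bound, and hence $|\tilde w_t-w_t|\le e^{-cN}$, after decreasing $c$. For $|a|\le n$, the criterion (3.2) consequently differs from $G$ by at most $Cn^2e^{-cN}$.

Both signs occur in $I_n$. For fixed $\zeta$, a minimizing $a$ is therefore a weighted sample quantile of the numbers $\log|y_t|-\tilde g_t(0,\zeta)$ with $J_t(\tau)=1$. These numbers are $O(\log n)$. Every minimizer thus has $|a|\le n$, and the lemma follows after decreasing $c$ again. ∎

**Proof of Lemma B.5.** We use the inequality of Freedman (1975). If martingale differences are bounded by $H$ and their conditional variances sum to at most $V$, their sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Hx)\}$.

Partition the index set into at most $m^C$ cells of diameter at most $m^{-2}$, and choose a point $z_0$ in each. We have $E|\psi_t(\tau)|=2v(\tau)$ and

$$|\psi_t(\tau)-\psi_t(\tau^*)|\le2|\tau-\tau^*|+|I(U_t<\tau)-I(U_t<\tau^*)|.$$

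On a cell, $H_t$ moves by at most $\Lambda m^{-2}$, and each threshold by at most $\Lambda v_0m^{-2}$. Hence $|X_t(z)-X_t(z_0)|$ has an adapted envelope $O_t\le\Lambda$ with

$$E(O_t\mid\mathcal F_{t-1})\le\Lambda v_0m^{-2}\le1/n.$$

Apply Freedman's inequality to the centred versions of $X_t(z_0)$ and $O_t$, and take a union bound over the cells. ∎

**Proof of Lemma B.6.** Call $t$ *regular* if $L_t\le(4/s)\log m$. This property is predictable. For any fixed $C_0$, put

$$\mathcal R=\sum_{t\le n\text{ not regular}}L_t^2\Big\{v_0+\sup_{\tau\in\mathcal B}|\psi_t(\tau)|+I\big(|U_t-\tau_0|\le C_0v_0e^{sL_t/4}\big)\Big\}.$$

Conditioning on the past gives $E\mathcal R\le Cm\,E[L_t^2e^{sL_t/4}I\{L_t>(4/s)\log m\}]\le C/m$. Thus

$$\mathcal R\le1\quad\text{blockwise}.\tag{B.10}$$

In (B.6), the terms that are not regular contribute at most $C\mathcal R$. Lemma B.5, with index $(\tau/v_0,\zeta,\eta)$ and $V=\Lambda m$, bounds the rest. This proves (B.6).

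Put $\delta=\vartheta-\vartheta(\tau)$, $\Delta_t=g_t(\vartheta)-Q_t(\tau)$ and $x_t=Y_t-Q_t(\tau)$. The identity of Knight (1998) gives

$$G(\vartheta)-G(\vartheta(\tau))=-\sum_t\chi_tw_t\Delta_t\psi_t(\tau)+\sum_t\chi_tw_tJ_t(\tau)r_t,$$

where $r_t\ge0$, and $r_t=|\Delta_t-x_t|$ if $x_t$ lies strictly between $0$ and $\Delta_t$. Writing $\Delta_t$ as the integral of $\delta'\dot g_t$ along a segment, (B.6) bounds the first sum by $\Lambda\sqrt m\|\delta\|$.

For the second sum, take the event $A_{t,i}$ and the sign that Lemma B.3(a) assigns to $(\vartheta,\vartheta(\tau))$. Let $r=\Lambda_2m^{-1/2}\le1/4$, with $\Lambda_2$ to be chosen. Count the $t$ for which $\chi_t=1$, $A_{t,i}$ occurs, and $U_t$ lies strictly between $\tau$ and $\tau\pm rv_0$.

By the ergodic theorem and Lemma B.3(b), $\sum_t\chi_tI(A_{t,i})\ge cn$ for all $i$, with probability tending to one. Apply Lemma B.5 with $V=m$, noting that at most two of the $U_t$ can equal an endpoint. Blockwise, for all $\tau$, all $i$ and both signs, the count is at least $cmr-\Lambda\sqrt m$. Here $\Lambda$ does not depend on $\Lambda_2$.

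For each counted $t$, we have $w_t\ge c$, $x_t$ has the sign of $\Delta_t$, and $|x_t|\le C\sigma_0r$. If $\|\delta\|$ exceeds a large multiple of $\sigma_0r$, then $r_t\ge|\Delta_t|/2\ge c\|\delta\|$. Therefore

$$G(\vartheta)-G(\vartheta(\tau))\ge(c\Lambda_2-\Lambda)\sqrt m\,\|\delta\|.$$

Choosing $\Lambda_2$ large enough completes the proof. ∎

**Proof of Lemma B.7.** Keep the preceding notation, with $\vartheta=\vartheta(\tau)+\delta$.

Suppose that $J_t(\tau)=1$ and $I\{Y_t<g_t(\vartheta)\}\ne I(U_t<\tau)$. Then $|Q_t(U_t)-Q_t(\tau)|\le CL_t\|\delta\|$. For large $m$, Lemma B.2(c) gives

$$|U_t-\tau|\le v(\tau)\exp(CL_t\|\delta\|/\sigma_0)\le v(\tau)e^{sL_t/4}.$$

Also $\|\delta\|/\lambda(\tau)\le Cv_0$. By (B.10), the terms that are not regular thus contribute $O(1)$ to (B.7) and (B.8).

For regular $t$, we have $|\Delta_t|\le\Lambda\sigma_0m^{-1/2}$. Hence $u_t=Q_t^{-1}(g_t(\vartheta))$ exists in $\mathcal B^+$, and $|u_t-\tau|\le\Lambda v_0m^{-1/2}$. Since $\dot Q_t\ge c\lambda_0$ on $\mathcal B^+$, the quantity $u_t/v_0$ is $\Lambda$-Lipschitz in $(\tau/v_0,\delta/\sigma_0)$. Expanding both sides of $Q_t(u_t)=g_t(\vartheta)$ by Lemma B.2 gives

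$$u_t-\tau=Z_t(\tau)'\delta/\lambda(\tau)+O(\Lambda v_0/m).$$

Put $H_t=w_t(\eta)\dot g_t(\vartheta)$, so that $H_t=Z_t(\tau)+O(\Lambda m^{-1/4})$. The regular terms of $\Psi-\sqrt nT_n$ are

$$X_t=\chi_t\big[\{H_t-Z_t(\tau)\}\psi_t(\tau)-H_t\{I(U_t<u_t)-I(U_t<\tau)\}\big].$$

They satisfy $E(\|X_t\|^2\mid\mathcal F_{t-1})\le\Lambda v_0m^{-1/2}$ and

$$E(X_t\mid\mathcal F_{t-1})=-\chi_tZ_t(\tau)Z_t(\tau)'\delta/\lambda(\tau)+O(\Lambda v_0m^{-3/4}).$$

The error terms sum to $O(\Lambda m^{1/4})$. Lemma B.5, with index $(\tau/v_0,\delta/\sigma_0,\eta)$ and $V=\Lambda\sqrt m$, now proves (B.7).

For (B.8), apply the same lemma to the regular terms $\chi_t\{Z_t(\tau)\psi_t(\tau)-Z_t(\tau^*)\psi_t(\tau^*)\}$. They have conditional mean zero and conditional second moment at most $\Lambda v_0m^{-1/2}$. ∎
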